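# Sequential testing of *n*-out-of-*n* systems: A sharp precedence theorem and a subexponential exact method

Claude

*Autonomous unpublished manuscript*

**Abstract:** An *n*-out-of-*n* system is diagnosed by running precedence-related tests until one fails or all succeed, and the order of the tests should minimize the expected cost. Rostami, Creemers, Wei and Leus gave three rules for adding precedence constraints and a dynamic program with up to $2^n$ states. We improve both. For success probabilities strictly between 0 and 1, we determine exactly when the unshared predecessors of one test and the unshared successors of another suffice to order the two. A polynomial-time version of this rule contains two of the earlier rules and a corrected form of the remaining one. Next, relying on a recent ordering theorem of Tan, we give a randomized exact algorithm with running time $2^{o(n)}$ for arbitrary precedence graphs. It applies when the data have a fixed number of decimals, or, with a factor polynomial in the input length, when the number of distinct cost–probability pairs is fixed. Some restriction is needed unless Subset Sum can also be solved in subexponential time.

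**Keywords:** sequencing,ystem testing, dominance rules, exact algorithms, subexponential time.

## 1 Introduction and related work

A circuit board leaves the factory only if it passes every inspection on a checklist. One negative result makes the remaining inspections pointless, so their order affects the expected bill. Cheap inspections that often fail should come early, but they may have to wait for expensive ones. *Sequential testing* of an *n*-out-of-*n* (serial) system is the problem of finding the best order under such constraints. Ünlüyurt [17] reviews the recent literature.

Without precedence constraints, one sorts the tests by the ratio of cost to failure probability [8]. Polynomial algorithms also exist for forests [3] and series-parallel orders [9], whereas the general problem is NP-hard [7]. Sidney's decomposition [14] was extended to objectives of the present kind by Glazebrook and Gittins [4] and Sidney [15]. Rostami et al. [12] state three precedence theorems, which add constraints while keeping an optimal solution, and then apply dynamic programming over sets of tests. We know of no published worst-case bound below $2^n$ for general precedence graphs. Cygan et al. [2] obtain time $O((2-\varepsilon)^n)$ for the related total-completion-time objective.

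The Exponential Time Hypothesis was refuted in 2026 [1, 10]. Two subsequent results matter here. Tan [16] solves a broad class of ordering problems in subexponential time, but his general theorem concerns feasibility only. Jabal Ameli et al. [6] minimize linear functions with large coefficients in subexponential time, but over sparse Boolean constraints. Neither result covers sequential testing, whose objective is a nonlinear function of a permutation and can need $\Theta(n)$ digits even when each datum has one.

This article makes the following contributions. (1) For probabilities in $(0,1)$, we prove the strongest possible precedence theorem based on the two sets of tests examined in [12, Theorem 1]. (2) We derive a polynomial-time rule that contains Theorems 1 and 3 of [12] and a corrected form of Theorem 2, which fails as stated. (3) Using Tan's theorem, we solve the problem exactly in randomized time $2^{n/(\log n)^{1/8-o(1)}}$ for data of fixed precision, a case that is still NP-hard. We also obtain subexponential time for slowly growing precision and for a fixed number of distinct cost–probability pairs. (4) We show that subexponential time for unrestricted rational data would carry over to Subset Sum. All references to [12] are to the working paper.

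Section 2 fixes the notation. Section 3 contains the precedence theorems, Section 4 the algorithm, and Section 5 the hardness results. Section 6 concludes.

## 2 Problem statement

Let $N$ be a set of $n$ independent tests with costs $c_i\ge0$ and success probabilities $p_i\in[0,1]$, and let $E$ be a strict partial order on $N$. The sets of predecessors and successors of $i$ are $B_i$ and $A_i$. For a sequence $L=(l_1,\dots,l_m)$ of distinct tests, put
$$C(L)=\sum_{k=1}^m c_{l_k}\prod_{h<k}p_{l_h},\qquad P(L)=\prod_{k=1}^m p_{l_k}.$$
Concatenation satisfies
$$C(LL')=C(L)+P(L)\,C(L').\tag{2.1}$$
For $X\subseteq N$, let $c(X)$ be the sum of the costs and $P(X)$ the product of the probabilities.

An *opening* of $X$ is a possibly empty sequence of distinct tests of $X$ in which each test is preceded by all its predecessors in $X$. An opening that contains all of $X$ is a *feasible order* of $X$, and $\mathrm{OPT}(X)$ is the least cost of such an order. We seek a feasible order of $N$ with cost $\mathrm{OPT}(N)$. A subset $Z\subseteq X$ is *final* in $X$ if it contains every successor in $X$ of each of its members. Logarithms are binary.

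**Example:** Take $E=\{(1,2),(3,4)\}$, costs $(4,0,5,0)$, and all probabilities equal to $1/2$. The order $(3,4,1,2)$ costs $6$. The optimal order $(1,2,3,4)$ costs $5.25$. □

## 3 Precedence theorems

Throughout this section, $0<p_k<1$ for all $k$. As in [12], a pair $(i,j)$ is *dominant* if some optimal order has $i$ before $j$. Such a pair can be added to $E$, together with its transitive consequences, after which the rules below apply to the new instance.

The *ratio* of a nonempty sequence is $r(L)=C(L)/(1-P(L))$. It is a weighted average of the ratios $c_k/(1-p_k)$ of its tests. For a nonempty set $X$, define
$$\nu(X)=\min\{r(L)\mid L\text{ a nonempty opening of }X\},$$
$$\mu(X)=\max\{\nu(Z)\mid Z\neq\emptyset\text{ final in }X\}.$$

For a number $\lambda$, the *excess* of $L$ is $e(L)=C(L)-\lambda(1-P(L))$. If $L$ is nonempty, its excess has the sign of $r(L)-\lambda$. Orders of the same set are ranked identically by $e$ and by $C$. Since $e$ also satisfies (2.1), each test $k$ *contributes* $e(k)$ times the success probability of the tests before it.

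Consider a subsequence $(s_1,\dots,s_m)$ of $L$. Let $\omega_k$ be the product of the probabilities of the tests that precede $s_k$ in $L$ and are outside the subsequence. Then $1\ge\omega_1\ge\dots\ge\omega_m>0$. With $\omega_{m+1}=0$, summation by parts shows that the subsequence contributes
$$\sum_{k=1}^m(\omega_k-\omega_{k+1})\,e(s_1,\dots,s_k)$$
to $e(L)$. This has two consequences.

- **(A)** The contribution is at least the smallest excess of a prefix of the subsequence, the empty prefix included.
- **(B)** If no prefix has negative excess and $0\le\omega\le\omega_m$, the contribution is at least $\omega\,e(s_1,\dots,s_m)$. The inequality is strict if $\omega<\omega_1$ and all nonempty prefixes have positive excess.

Call an opening of a set $W$ *best* if it has minimum excess. The next lemma is a form of the decomposition principle of [4, 14, 15]. We prove it because ties matter later.

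**Lemma 1.** *(i) Let $\sigma$ be a best opening of $W$, let $L$ be a feasible order of $W$, and let $\tau$ be $L$ without the tests of $\sigma$. Then $\sigma\tau$ is a feasible order of $W$ and $C(\sigma\tau)\le C(L)$. If $\sigma$ is a longest best opening, the inequality is strict unless the tests of $\sigma$ occupy the first positions of $L$.*

*(ii) Let $Z\neq\emptyset$ be final in $W$. If $\nu(Z)\ge\lambda$, some best opening of $W$ avoids $Z$. If $\nu(Z)>\lambda$, all do.*

*Proof:* (i) For each prefix $\tau'$ of $\tau$, the sequence $\sigma\tau'$ is an opening, so $e(\tau')\ge0$. By (B), $\tau$ contributes at least $P(\sigma)e(\tau)$ to $e(L)$. The other tests of $L$ form a subsequence whose prefixes are openings of $W$. By (A), they contribute at least $e(\sigma)$. Hence $e(L)\ge e(\sigma\tau)$.

If $\sigma$ is longest, all nonempty prefixes of $\tau$ have positive excess. If in addition the first test of $\tau$ precedes a test of $\sigma$ in $L$, then $\omega_1>P(\sigma)$ and (B) is strict.

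(ii) Let $\sigma$ be best. Its tests in $Z$ form an opening of $Z$, so their contribution is nonnegative. Its other tests form an opening of $W$ because $Z$ is final. By (A), some prefix $\sigma'$ of that opening has $e(\sigma')\le e(\sigma)$. If $\nu(Z)>\lambda$ and $\sigma$ meets $Z$, then (B) with $\omega=0$ makes this inequality strict, a contradiction. □

For distinct tests $i,j$ that are incomparable in $E$, put
$$X=\{i\}\cup(B_i\setminus B_j),\qquad Y=\{j\}\cup(A_j\setminus A_i).$$
These sets are disjoint. The *local instance* $X\parallel Y$ consists of their tests, with the constraints inside $X$ and inside $Y$ only.

**Theorem 1.** *The following statements are equivalent.*

*(a) $\mu(X)\le\nu(Y)$.*

*(b) The pair $(i,j)$ is dominant in every instance in which it yields the same sets $X$ and $Y$, with the same data and internal constraints.*

*(c) $\mathrm{OPT}(X\parallel Y)=\mathrm{OPT}(X)+P(X)\,\mathrm{OPT}(Y)$.*

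*Proof:* (a) ⇒ (b). Set $\lambda=\nu(Y)$. Suppose an optimal order has $j$ before $i$, and let $W$ be its segment from $j$ to $i$, both included. Then $W$ contains no test of $B_j$ or $A_i$.

The set $Y\cap W$ is final in $W$. A predecessor in $Y$ of a test in $W$ is $j$ or a successor of $j$, so it also lies in $W$. Thus every opening of $Y\cap W$ is an opening of $Y$, and $\nu(Y\cap W)\ge\lambda$. By Lemma 1(ii), some best opening of $W$ avoids $Y$. Let $\sigma$ be longest among those that do.

Suppose $\sigma$ omits $i$. Let $Z$ consist of the tests of $X\cap W$ outside $\sigma$, so that $i\in Z$. A successor in $X$ of a test in $Z$ comes no later than $i$, so it lies in $W$. It cannot be in $\sigma$, since $\sigma$ is an opening. Hence $Z$ is final in $X$, and by (a) it has a nonempty opening $\beta$ with $e(\beta)\le0$.

Every predecessor in $W$ of a test in $Z$ belongs to $B_i\setminus B_j$, and therefore to $\sigma$ or $Z$. So $\sigma\beta$ is a longer best opening that avoids $Y$, a contradiction.

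Thus $\sigma$ contains $i$ but not $j$. By Lemma 1(i), we can reorder the segment to begin with $\sigma$ at no extra cost. The whole order stays feasible, and by (2.1) it stays optimal.

(b) ⇒ (c). The local instance is among the instances in (b). There, putting $i$ before $j$ puts all of $X$ before all of $Y$.

(c) ⇒ (a). Suppose $\nu(Y)<\lambda<\nu(Z)$ for a nonempty final subset $Z$ of $X$. Necessarily $i\in Z$. Let $\sigma$ be a longest best opening of the local instance. By Lemma 1(ii), it omits $i$. It contains $j$, for otherwise it avoids $Y$ and we could append an opening of $Y$ with negative excess. By Lemma 1(i), every optimal order starts with the tests of $\sigma$, and so has $j$ before $i$. This contradicts (c). □

By (b), no valid rule that sees only $X$ and $Y$, with their data and internal constraints, can identify more pairs. By (c) and [9], the rule can be checked in polynomial time when $X$ and $Y$ are series-parallel, whatever the rest of the graph is.

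For general $X$ and $Y$ we use two bounds. Fix a feasible order of $X$, and let $\mu_0$ be the largest ratio of a subsequence that ends with $i$. Let $\nu_0$ be the smallest ratio of a sequence of tests of $Y$ that starts with $j$, all other constraints being ignored.

**Corollary 1.** *If $\mu_0\le\nu_0$, then $(i,j)$ is dominant. Given $X$, $Y$ and the order of $X$, the condition can be checked with $O(n\log n)$ arithmetic operations.*

*Proof:* Each nonempty final subset $Z$ of $X$, listed in the fixed order, is an opening of $Z$ that ends with $i$. Hence $\mu(X)\le\mu_0$. Clearly $\nu_0\le\nu(Y)$, so Theorem 1 applies.

For any $\lambda$, the excess of a sequence starting with $j$ is minimized by appending the tests of ratio below $\lambda$ in nondecreasing ratio order. Indeed, sorting does not increase the cost [8], tests of nonnegative excess can then be dropped from the end, and a missing test of negative excess can be appended. So $\nu_0$ is found by sorting $Y\setminus\{j\}$ and trying all prefixes.

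Now take $\lambda=\nu_0$ and start with $v=e(i)$. Scan the other tests $k$ of $X$ backwards, replacing $v$ by $\max\{v,\,e(k)+p_kv\}$. The result is the largest excess of a subsequence ending with $i$. It is nonpositive exactly when $\mu_0\le\nu_0$. □

We next compare this rule with [12]. Theorem 1 there requires that no test in $X$ have a larger ratio than any test in $Y$. Theorems 2 and 3 there each imply an inequality
$$c_j(1-p_i)\,P\big(N\setminus(\{i,j\}\cup A_i\cup A_j)\big)\ \ge\ \big(c_iP(B_i\cup B_j)+P(B_j)\,u\big)\big(1-p_jP(V)\big)\tag{3.1}$$
with $V\supseteq A_j\setminus A_i$. In Theorem 3, $u\ge\mathrm{OPT}(B_i\setminus B_j)$. Theorem 2 has a further nonnegative term on the right, but takes $u$ to be an upper bound on $\mathrm{OPT}(B_i)$.

The latter choice discounts by the common predecessors twice, and the theorem fails as stated. Let $h$ precede $k,i,j$, and let $k$ precede $i$. Give $h,k,i,j$ the costs $0,4,0,1$ and the probabilities $0.1,0.5,0.5,0.5$. Then $u=0.4$, $V=\emptyset$, the further term vanishes, and the condition reads $0.025\ge0.02$. Yet the only optimal order is $(h,j,k,i)$. By the *corrected* Theorem 2 we mean the version with $u\ge\mathrm{OPT}(B_i\setminus B_j)$.

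**Proposition 1.** *Each of Theorem 1, Theorem 3 and the corrected Theorem 2 of [12] identifies only pairs with $\mu_0\le\nu_0$.*

*Proof:* For Theorem 1 this follows because the ratio of a sequence is an average of the ratios of its tests. In the other two cases, $u\ge P(B_i\setminus B_j)\,c(B_i\setminus B_j)$. The right side of (3.1) is therefore at least $P(B_i\cup B_j)\,c(X)(1-P(Y))$. The left side is at most $P(B_i\cup B_j)\,c_j(1-p_i)$. Consequently
$$\mu_0\le\frac{c(X)}{1-p_i}\le\frac{c_j}{1-P(Y)}\le\nu_0.\tag{3.2}$$
□

**Example (continued):** For the pair $(2,3)$ we find $\mu_0=16/3$ and $\nu_0=20/3$, so Corollary 1 solves the instance. More generally, take $n/2$ such chains, whose first tests have costs in $[4,6)$. The condition of [12, Theorem 1] and the middle inequality of (3.2) fail for every pair, so the earlier rules leave $3^{n/2}$ states for the dynamic program. Applying Corollary 1 to the chains in order of cost yields a total order, with $n+1$ states. □

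## 4 Subexponential algorithm

We again allow $p_i\in[0,1]$. For $b\ge1$, a *$b$-bit instance* has integer costs of at most $2^b$ and probabilities with a common denominator $Q\le2^b$. After scaling, bounded data with a fixed number of decimals have constant $b$.

**Theorem 2.** *For an arbitrary precedence graph, a randomized algorithm finds an optimal order with probability at least $2/3$ within the following times.*

*(i) For $b$-bit instances with $b\le(\log n)^{1/12}$, the time is*
$$2^{\,n\,b^{3/2}(\log\log n)^{O(1)}/(\log n)^{1/8}}.$$
*This is $2^{o(n)}$ whenever $b\le(\log n)^{1/13}$.*

*(ii) For instances with a fixed number of distinct rational pairs $(c_i,p_i)$, of any length, the time is $2^{O(n\log\log\log n/\log\log n)}$ times a polynomial in the input length.*

Section 4.1 shows how to search for feasible orders whose data satisfy a small circuit. Section 4.2 uses such searches to minimize a linear function with long coefficients. Section 4.3 makes the expected cost linear and completes the proof. Circuits are Boolean with fan-in two, and their size counts inputs and gates. We assume throughout that $n$ is large.

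### 4.1 Reading the data along an order

We use a special case of Tan's theorem, which rests on the tensor contraction algorithm of [10].

**Theorem 3** (Tan [16, Theorem 2]). *Consider $M$ elements and a word of length $M$ over a fixed alphabet. The elements are to be assigned bijectively to the positions, each receiving the letter at its position. Any number of precedence constraints and $O(M)$ local constraints may be imposed. A local constraint involves a bounded number of elements, and depends only on their relative order, their letters, and comparisons with a bounded number of fixed positions. One can find a valid assignment, or establish that none exists, in deterministic time $2^{O(M(\log\log M)^4/\sqrt{\log M})}$.*

In this theorem the word is prescribed, whereas we must optimize over an unknown sequence of data. Give each test a *code* of $q\ge1$ bits. The *record* of an order is the concatenation of the codes of its tests.

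**Lemma 2.** *Given a circuit of size $M$ with $knq$ inputs, one can find $k$ feasible orders whose concatenated records satisfy it, or establish that none exist, in time $2^{O(M(\log\log M)^4/\sqrt{\log M})}$.*

*Proof:* For each of the $k$ orders, the word has a region of $n$ *slots*. Each slot reads $\mathtt{S}\,(\mathtt{01})^q\,\mathtt{T}$. The following elements are confined to the region.

For each test there is a chain of $q+2$ elements, which must receive $\mathtt S$, the bits of the test's code, and $\mathtt T$, in that order. For $(i,j)\in E$, the chain of $i$ must precede that of $j$. For each pair $\mathtt{01}$ there is a *reader*, confined to the two positions of that pair. The numbers of elements and positions agree.

In a valid assignment, the first and last elements of the chains fill all the $\mathtt S$ and $\mathtt T$ positions. The chain that ends in the first slot must start there. By induction, every chain starts and ends in the same slot. The readers leave one position free in each pair, so the $r$th bit of the chain occupies the $r$th pair, and that pair's reader receives the opposite bit. The slots therefore define a feasible order, and the readers display the complement of its record. Conversely, every feasible order arises in this way.

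For each gate, append a pair $\mathtt{01}$ to the word and confine two new elements to it. The letter of one designated element is the value of the gate. A local constraint relates it to the letters that represent the gate's inputs, and the output gate must receive $\mathtt1$. There are $\Theta(M)$ elements and $O(M)$ local constraints, so Theorem 3 applies. □

### 4.2 Minimizing a linear function

Lemma 2 is useful only for circuits with somewhat fewer than $n\sqrt{\log n}$ gates, and we know of no circuit that small for the exact expected cost. We avoid evaluating it by the scaling and covering method of Jabal Ameli et al. [6, Section 2]. The next lemma adapts their argument. Their theorem is stated for sparse constraint satisfaction with constraints of large arity, so we give a full proof in the form needed here.

Let $F\subseteq\{0,1\}^m$. A *query with $k$ copies* submits a circuit with $km$ inputs. It returns $k$ vectors of $F$ that together satisfy the circuit, or reports that there are none. We write $kG$ for the set of sums of $k$ vectors of $G$, repetitions allowed, with $0G=\{0\}$.

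We also use linear-size hashing, which goes back to [5], in the form stated in [6, Lemma 2.8]. For every $s$, one can sample in polynomial time a circuit of size $O(s)$ computing a map $\{0,1\}^s\to\{0,1\}^{s+2}$ whose values at any two distinct points are independent and uniform.

**Lemma 3.** *Let $F\ne\emptyset$, let $w\in\{0,\dots,2^\ell-1\}^m$ with $\ell\ge1$, and let $t$ be an integer with $2\le t\le\log m$. With probability at least $2/3$, a minimizer of $w\cdot x$ over $F$ can be found using $2^{O(m\log t/t)}\,\mathrm{poly}(m,\ell)$ time and queries. Each query has at most $t^3$ copies and size $O(t^3m)$.*

*Proof:* Put $K=t^2$, $\rho=(t+1)^{m/t}$ and $R=m^2+\ell$. For $0\le r\le\ell$, define
$$w_r=\lfloor w/2^{\ell-r}\rfloor,\qquad z_r=\min_{x\in F}w_r\cdot x,\qquad F_r=\{x\in F\mid w_r\cdot x\le z_r+m\}.$$
From $0\le w_{r+1}\cdot x-2w_r\cdot x\le m$ we obtain $2z_r\le z_{r+1}\le2z_r+m$ and $F_{r+1}\subseteq F_r$.

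Call $G\subseteq F$ *described* if we have a circuit of size $O(Km)$ such that $G$ consists of the first vectors of its satisfying $K$-tuples from $F$. In round $r$ we know $z_r$ and a list of at most $\lceil4\rho^2R\rceil$ described sets. Their union contains $F_r$, and all their members satisfy
$$w_r\cdot x\le z_r+Km.\tag{4.1}$$
Initially $z_0=0$ and the list consists of $F$. Each round has three steps.

*Step 1: the next optimum.* On a listed set, $w_{r+1}\cdot x-2z_r$ lies between $0$ and $(2K+1)m$. It is therefore determined by its residue modulo $\Lambda=(2K+1)m+1$.

This residue has a circuit of size $O(m)$. Reduce the weights modulo $\Lambda$ and write them with two digits in base $\lceil\sqrt\Lambda\rceil$. For each digit position and digit value, count the ones of $x$ among the corresponding coordinates. These counters need $O(m)$ gates in total. Combining them needs $\sqrt\Lambda\,(\log m)^{O(1)}=O(m)$ more.

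Trying the $m+1$ possible values on all listed sets gives $z_{r+1}$ and a minimizer. Moreover, the intersections of the listed sets with $F_{r+1}$ are described, and their union is $F_{r+1}$.

*Step 2: covering by sums.* We construct $U\subseteq tF_{r+1}$ such that
$$\text{for each }x\in F_{r+1}\text{ there is }u\in U\text{ with }u-x\in(t-1)F.\tag{4.2}$$
Let $G$ be a nonempty intersection from Step 1. Since $|tG|\le\rho^t$, some $k\in\{1,\dots,t\}$ satisfies $|kG|\le\rho\,|(k-1)G|$. For this $k$ and any $x\in G$, the set $x+(k-1)G$ makes up at least a fraction $1/\rho$ of $kG$.

Write the vectors of $kG$ with $s=m\lceil\log(t+1)\rceil$ bits. Sample a hash map, and query for a vector of $kG$ whose first $y$ hash bits vanish. This takes $kK\le t^3$ copies and size $O(t^3m)$. For $y=\lfloor\log|kG|\rfloor+2$, pairwise independence shows that any given vector is the only solution with probability at least
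$$2^{-y}\big(1-|kG|\,2^{-y}\big)\ge\frac1{8|kG|}.$$
These events are disjoint, so the answer lies in $x+(k-1)G$ with probability at least $1/(8\rho)$. Add $t-k$ times a fixed vector of $G$ to the answer, and put the result in $U$.

Do this $\lceil8\rho R\rceil$ times for every $G$, every $k\le t$ and every $y\le s+2$. Then (4.2) fails with probability at most $2^me^{-R}$.

*Step 3: shortening the list.* Start with $S=U$. Draw $t$ vectors independently and uniformly from $S$, and let $a$ be their sum. Put the described set
$$G_a=\{x\in F\mid a-x\in(K-1)F\}$$
on the new list. Delete from $S$ every $u$ with $a-u\in(K-t)F$, using one query for each $u$. Repeat until $S$ is empty, but at most $\lceil4\rho^2R\rceil$ times.

If $u$ is deleted and $u-x\in(t-1)F$ with $x\in F$, then $x\in G_a$. So by (4.2), the new list covers $F_{r+1}$ once $S$ is empty. Since $a\in KF_{r+1}$, every $x\in G_a$ satisfies
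$$w_{r+1}\cdot x\le K(z_{r+1}+m)-(K-1)z_{r+1}=z_{r+1}+Km,$$
which is (4.1) for the next round.

It remains to see that $S$ empties. Let $f(a)$ be the fraction of $S$ deleted by $a$. Every $t$-tuple from $S$ with sum $a$ consists of deleted vectors, so $a$ is drawn with probability at most $f(a)^t$. There are at most $(K+1)^m\le\rho^{2t}$ possible sums. Hence, with probability at least $1/2$, we draw a sum whose probability is at least $\rho^{-2t}/2$, and then $f(a)\ge\rho^{-2}/2$. Each repetition thus deletes an expected fraction of at least $1/(4\rho^2)$. The final $S$ is nonempty with probability at most $|U|e^{-R}\le(t+1)^me^{-R}$.

We give up if Step 1 finds no vector or Step 3 leaves $S$ nonempty. The total failure probability is at most $2\ell(t+1)^me^{-R}<1/3$. Each round uses $\rho^5\,\mathrm{poly}(m,\ell)$ time and queries. Step 1 of round $\ell-1$ returns the required minimizer. □

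### 4.3 Linearizing the expected cost

Divide the positions into consecutive *blocks* of length $h$. To make $h$ divide $n$, add fewer than $h$ unconstrained tests with cost 0 and probability 1. The *profile* of an order $L=L_1\cdots L_{n/h}$ is the list of the numbers $\pi_g=P(L_g)$. By (2.1),
$$C(L)=\sum_{g=1}^{n/h}\pi_1\cdots\pi_{g-1}\,C(L_g).\tag{4.3}$$
For a fixed profile, this is linear in the block costs. If $d$ distinct probabilities occur, each $\pi_g$ is determined by their multiplicities in the block. We can therefore list at most $(h+1)^{dn/h}$ candidate profiles.

*Proof of Theorem 2:* (i) Let $h$ be the least power of two that is at least $2^b\log n$. Since $d\le Q+1$, the number of profiles is $2^{O(n(b+\log\log n)/\log n)}$. The code of test $i$ consists of $c_i$ and $Qp_i$ in binary.

For a sequence $\sigma$, the numbers $\hat C(\sigma)=Q^{|\sigma|}C(\sigma)$ and $\hat P(\sigma)=Q^{|\sigma|}P(\sigma)$ are integers with at most $4b|\sigma|$ bits. Let $x(L)$ be the concatenation of the binary expansions of $\hat C(L_1),\dots,\hat C(L_{n/h})$, padded to $m=4bn$ bits. By (4.3), each profile determines a vector $w$ of nonnegative $O(bn)$-bit integers such that $Q^nC(L)=w\cdot x(L)$ for all orders with that profile.

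We compute $x(L)$ and the profile from the record of $L$ by repeatedly halving the blocks and using
$$\hat C(\sigma\tau)=Q^{|\tau|}\hat C(\sigma)+\hat P(\sigma)\hat C(\tau),\qquad \hat P(\sigma\tau)=\hat P(\sigma)\hat P(\tau).$$
There are $\log h=O(b+\log\log n)$ levels. On each level the operands have $O(bh)$ bits apiece and $O(bn)$ bits in total. Two $s$-bit integers can be multiplied with $O(s\log s\log\log s)$ gates [13]. The whole circuit therefore has size $M_0=nb^3(\log\log n)^{O(1)}$.

For each profile, let $F$ be the set of vectors $x(L)$ of the feasible orders with that profile. To answer a query, attach the above circuit and a check of the profile to each copy, and apply Lemma 2. This also returns the underlying orders. One query decides whether $F$ is empty. If it is not, apply Lemma 3 with
$$t=\big\lceil(\log n)^{1/8}/\sqrt b\,\big\rceil.$$
Return the cheapest order found over all profiles. It is optimal whenever the run for the profile of one fixed optimal order succeeds.

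Up to polynomial factors, each run makes $2^{O(nb\log t/t)}$ queries. Each query takes time $2^{O(t^3M_0(\log\log n)^4/\sqrt{\log n})}$. Both exponents, and that of the number of profiles, are at most $nb^{3/2}(\log\log n)^{O(1)}/(\log n)^{1/8}$.

(ii) Let $d\ge2$ bound the number of distinct pairs, the pair $(0,1)$ included. The code of a test is the index of its pair. Take $h=\lfloor\log\log n/(20\log d)\rfloor$, so that a block has at most $d^h\le(\log n)^{1/20}$ possible records.

Let $x(L)$ have $d^h$ coordinates for each block, indicating which record occurs there. Then $n\le m\le n(\log n)^{1/20}$. A circuit of size $O(nd^h)$ computes $x(L)$ and checks the profile. After clearing denominators, (4.3) is linear in $x(L)$, with nonnegative integer weights of polynomial length.

Proceed as in (i) with $t=\lceil(\log n)^{1/10}\rceil$. Up to polynomial factors, each run makes $2^{O(n\log\log n/(\log n)^{1/20})}$ queries, each taking time $2^{O(n(\log\log n)^4/(\log n)^{3/20})}$. The bound $2^{O(n\log h/h)}$ on the number of profiles dominates and gives the claim. □

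## 5 Hardness results

We first check that Theorem 2 addresses a hard problem.

**Proposition 2.** *Sequential testing is NP-hard even if every pair $(c_i,p_i)$ is $(1,1)$ or $(0,1/2)$.*

*Proof:* Take a non-complete graph on $s$ vertices, and add $s$ vertices adjacent to all others. Let $\kappa<2s$ be the new clique number. Create a test $(1,1)$ for each vertex and a test $(0,1/2)$ for each edge, preceded by its endpoints. Edges are best tested as early as possible. The cost is then $\sum_{k=0}^{2s-1}2^{-e_k}$, where $e_k$ counts the edges among the first $k$ vertices.

Put $\theta=\sum_{k=0}^{\kappa}2^{-\binom k2}+2^{-\binom\kappa2}$. If the first $\kappa$ vertices do not form a clique, the cost is at least $\theta$. If they do, they include all the added vertices. There are then fewer than $s$ later terms, each at most $2^{-\binom\kappa2-s}$, so the cost is below $\theta$. The vertices of an optimal order therefore begin with a maximum clique. □

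For Subset Sum with $m$ items, the best bound that we know of is $O(2^{0.49m})$ [11]. The next theorem explains why Theorem 2 restricts the data.

**Theorem 4.** *Subset Sum with $m$ items reduces in polynomial time to sequential testing with $2m+2$ tests and rational data. Hence an algorithm for all rational instances with running time $2^{o(n)}$, times a polynomial in the input length, would give such an algorithm for Subset Sum.*

*Proof:* Let $a_1,\dots,a_m$ be positive integers with sum $s$, and let $0\le T\le s$ be the target. Put
$$\gamma=s^3+1,\qquad W_i=2\gamma a_i-a_i^2>0,\qquad H=1+(s+\gamma)\sum_iW_i.$$
The tests are $g$, $z$, and $u_i,v_i$ for each item. The constraints are $(g,z)$, $(g,v_i)$ and $(u_i,v_i)$. We first assign auxiliary durations and weights.

| Test | $u_i$ | $v_i$ | $g$ | $z$ |
|---|---|---|---|---|
| Duration $\tau$ | $a_i$ | $0$ | $0$ | $\gamma$ |
| Weight $\omega$ | $0$ | $W_i$ | $-H$ | $H+2\gamma(\gamma-T)$ |

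Let $S_k$ be the total duration of the tests before $k$, and consider the integer
$$\Phi=\sum_k\omega_kS_k=H(S_z-S_g)+2\gamma(\gamma-T)S_z+\sum_iW_iS_{v_i}.$$
An order that starts with $g,z$ has $\Phi<H$. Thus a minimizer of $\Phi$ has no $u_i$ between $g$ and $z$.

Let $I$ be the set of items with $u_i$ before $g$, and put $\alpha=\sum_{i\in I}a_i$. With each $v_i$ placed as early as possible, $S_{v_i}=\alpha$ for $i\in I$. For $i\notin I$ we have $S_{v_i}=\alpha+\gamma+t_i$, where $t_i$ is the total duration after $z$ up to and including $u_i$. In any such order,
$$2\sum_{i\notin I}a_it_i=(s-\alpha)^2+\sum_{i\notin I}a_i^2.$$
Substitution gives
$$\Phi=\gamma(2\gamma s+s^2-T^2)+\gamma(\alpha-T)^2-\Delta,$$
where $\Delta=\alpha\sum_{i\in I}a_i^2+\sum_{i\notin I}a_i^2(\alpha+t_i)$ lies in $[0,s^3]$. Every set $I$ can occur, and $\gamma>s^3$. So a minimizer of $\Phi$ has $\alpha=T$ whenever some subset has sum $T$.

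We now turn $\Phi$ into an expected cost. Let $\Theta=n+\sum_k\tau_k$, $\Omega=\sum_k|\omega_k|$ and $\eta=1/(5\Theta^2\Omega)$. Define
$$p_k=1-\eta\tau_k-\eta^2,\qquad c_k=\Omega\eta^{-2}(1-p_k)-\omega_k.$$
These numbers have polynomial length, with $0<p_k<1$ and $c_k\ge0$.

Let $P_k$ be the success probability of the tests before $k$, and let $f_k\le\eta\Theta$ be the sum of their failure probabilities. From $1-f_k\le P_k\le1-f_k+f_k^2$ we obtain $|P_k-1+\eta S_k|\le2\eta^2\Theta^2$. Also $\sum_k(1-p_k)P_k=1-P(N)$ for every order. The expected cost is therefore a constant plus $\eta\Phi$, with an error of at most $2\eta^2\Theta^2\Omega<\eta/2$. Since $\Phi$ is an integer, every optimal order minimizes it. □

## 6 Conclusions

For probabilities in $(0,1)$, we have characterized the pairs that can be ordered from their unshared predecessors and successors alone. A polynomial-time version of the rule contains the three earlier precedence theorems, once the second is corrected, and can leave exponentially fewer states.

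Building on Tan's ordering theorem and the covering method of Jabal Ameli et al., we have lowered the worst-case time for exact solution from $2^n$ to randomized $2^{o(n)}$. This holds for data of fixed or slowly growing precision, and for a fixed number of distinct cost–probability pairs. The result is asymptotic, and we have run no computational experiments. Extending it to all rational data would give a subexponential algorithm for Subset Sum. The case of $O(\log n)$-bit data remains open, as does a deterministic version.
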